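# Polynomial-Time Feature Auto-grouping with Far Fewer Samples than Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered reduced-rank learning (CRL) replaces sparsity by the assumption that the rows of a $p\times m$ coefficient matrix take only $q$ distinct values. Its known guarantees concern solutions of intractable problems, and its coefficient bounds rely on restricted eigenvalues that are exponentially small when $n\ll p$. We show that such dense matrices can nevertheless be learned in this regime, in polynomial time. For sub-Gaussian designs with an unknown, well-conditioned covariance, our estimator has squared error $O(\sigma^2p\ell/n)$ outside $O(p\ell/n)$ directions of the response space. It needs no initialization and no assumption on the separation or sizes of the groups. The factor $\ell$ is of order $\log q$ for $m,q\le\exp(\sqrt{\log p})$, and is an arbitrarily small power of $q$ when $m$ is a small power of $p$. For $\ell\asymp\log q$, lower bounds match both the error and the number of exceptional directions. For balanced groups whose centroids are in general position with rank $r$, no exceptional direction remains once $n\gtrsim p\ell/r$, up to lower-order terms. The main tool is a restricted eigenvalue inequality in which the sample size is multiplied by the stable rank of the error.

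## 1. Introduction

Consider the multivariate regression $Y=XB^*+E$ with $n$ samples, $p$ features and $m$ responses. A sparse $B^*$ can be estimated from $n\ll p$ samples, at the optimal rate, by a convex program. For dense problems, a long-standing proposal is to look for equal coefficients instead of zero coefficients (Bondell and Reich, 2008; She, 2010; Ke et al., 2015).

She, Shen and Zhang (2022) developed this idea for multiple responses as clustered reduced-rank learning. Writing $\|B\|_{2,\mathcal C}$ for the number of distinct rows of $B$, they assume that $B^*$ belongs to
$$\mathcal S(q,r)=\{B\in\mathbb R^{p\times m}:\ \|B\|_{2,\mathcal C}\le q,\ \operatorname{rank}(B)\le r\}.$$
They bound the in-sample error $\|X\hat B-XB^*\|_F^2$ by a multiple of $\sigma^2\{(q+m)r+p\log q\}$. The cost $p\log q$ of finding the groups is shared among the responses, so a large $m$ appears to be a blessing.

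They also ask how many samples signal recovery requires, and whether global optimization can be avoided. Their results answer these questions only in part. The estimators they analyze are global minimizers, or fixed points of a map that contains an exact K-means step. Moreover, their bounds on $\hat B-B^*$ rely on restricted eigenvalues, which are exponentially small for every design with $n\ll p$ (Remark 1). It has thus remained open whether grouping can do for dense problems what sparsity does for sparse ones.

This paper shows that it can. The price of unknown groups is a number of *response directions*, of order $p\log q/n$. A single response therefore needs about $p$ samples, whereas a problem of large rank loses only a small fraction of its directions. Typically even those can be recovered, because the remaining directions reveal the groups.

As an example, let $m=r=q$ be large but at most $\exp(\sqrt{\log p})$, with equal group sizes and Gaussian centroids. All $pm$ coefficients are nonzero and $B^*$ has full column rank, so neither variable selection nor rank reduction helps. Our algorithm estimates the whole of $B^*$ at the CRL rate from $n\asymp(p\log q)/q$ samples, and no method can do so with a smaller order of samples. For $m=r=q=p^{1/7}$, it needs $O(p^{13/14})$ samples.

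The contributions are the following.

- We give a polynomial-time estimator for arbitrary $B^*\in\mathcal S(q,r)$. It is accurate outside a small subspace of the responses, which it also identifies (Theorem 2 and Corollary 1). To our knowledge, this is the first global guarantee for a tractable CRL algorithm.
- We prove lower bounds on both the error and the dimension of that subspace (Theorem 1). They match the upper bounds when $\ell\asymp\log q\le r$.
- We show that the whole matrix is recovered from about $p\ell/r$ samples when the groups are balanced and the centroids are in general position, even if they are very badly conditioned (Theorem 3 and Corollary 2).
- We prove a restricted eigenvalue inequality for responses that share one design (Theorem 4). It holds for every regularizer that is invariant under rotations of the responses.

Section 2 describes the model and the loss. Section 3 states the lower and upper bounds, and Section 4 presents the algorithm. Section 5 concludes, and the proofs are in the appendix.

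*Notation and symbols.* The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The singular values of $A$ are $d_1(A)\ge d_2(A)\ge\cdots$. The dual of a norm $N$ is $N^*$, and $\mathcal P_V^\perp$ projects onto the orthogonal complement of $V$. The *groups* of a matrix are its classes of equal rows, and its distinct rows are its *centroids*. Positive constants $C,c$ depend only on the constant $K$ of Section 2 and may change between occurrences. In hypotheses, $C$ is sufficiently large and $c$ sufficiently small. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$.

## 2. Clustered Regression with Few Samples

We observe $n$ independent copies $(x_i,y_i)$ of $(x,y)$, where $y=B^{*T}x+e$ and $B^*\in\mathcal S(q,r)$. Throughout, $2\le q\le p$ and $1\le r\le q\wedge m$, and the following conditions hold for a known constant $K\ge2$.

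- **Design.** $x=\Sigma_x^{1/2}z$, where $I\preceq\Sigma_x\preceq KI$. The entries of $z$ are independent and centered, with unit variance and $\psi_2$-norm at most $K$.
- **Noise.** $e$ is independent of $x$ and centered, with covariance $\Sigma\succ0$. It satisfies $\|\langle e,v\rangle\|_{\psi_2}\le K(v^T\Sigma v)^{1/2}$ for all $v$.

Neither $\Sigma_x$ nor $\Sigma$ is known.

The excess prediction covariance of a matrix $B$ is $\Gamma(B)=(B-B^*)^T\Sigma_x(B-B^*)$. Let $\gamma_i$ be the eigenvalues of $\Sigma^{-1/2}\Gamma(B)\Sigma^{-1/2}$. We use the loss
$$\mathcal L(B)=\operatorname{tr}\big[\Gamma(B)\{\Gamma(B)+\Sigma\}^{-1}\big]=\sum_i\frac{\gamma_i}{1+\gamma_i}.\tag{1}$$
This is the population version of Pillai's (1955) trace: the sum of the squared canonical correlations between $x$ and the residual $y-B^Tx$. It counts the response directions that remain predictable after $B$ has been fitted. If $\Sigma\preceq\sigma^2I$, then $\gamma_i\ge d_i^2(B-B^*)/\sigma^2$, and so
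$$\sum_i\min\{d_i^2(B-B^*),\sigma^2\}\le2\sigma^2\mathcal L(B).\tag{2}$$
If $\mathcal L(B)\le1/2$, then every $\gamma_i\le1$, and the loss controls the ordinary error:
$$\|(B-B^*)\Sigma^{-1/2}\|_F^2\le\sum_i\gamma_i\le2\mathcal L(B).\tag{3}$$

**Remark 1.** *Failure of the usual restricted eigenvalue condition.* Let $X$ be any design with $\|X\|_F^2\le np$. At least half of all $u\in\{\pm1\}^p$ satisfy $\|Xu\|_2^2\le2np$. Among them one can greedily choose $e^{p/8}/2$ vectors at mutual Hamming distance at least $p/4$. Their images lie in a ball of $\mathbb R^n$. For $n\le cp$, a volume comparison therefore gives two of them with
$$\|X(u-u')\|_2^2\le Ce^{-cp/n}\,n\|u-u'\|_2^2.$$
So the matrix restricted eigenvalue of She et al. (2022) is exponentially small, already for $q=2$ and $r=1$. The offending difference has rank one. Theorem 4 will show that such differences must always have low stable rank.

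## 3. Nonasymptotic Statistical Analysis

### 3.1. Minimax lower bounds

We first ask what any estimator must lose.

**Theorem 1.** *Let $e\sim N(0,\sigma^2I)$ and $p\ge32$, and let $\hat B$ be any estimator.*

*(i) For some $B^*\in\mathcal S(q,r)$ with $\|B^*\|_2\le\sigma$, with probability at least $1/2$,*
$$\mathcal L(\hat B)\ge c\min\Big\{r,\ \frac{p\,(r\wedge\log q)}{n}\Big\}.$$

*(ii) Let $R\ge2$ and $n\le cp/\log R$. For some $B^*\in\mathcal S(q,r)$ with $\|B^*\|_2\le CR\sigma$, with probability at least $1/2$, the number of singular values of $\hat B-B^*$ that exceed $R\sigma$ is at least*
$$c\min\Big\{r,\ \frac{p\log q}{n\log R}\Big\}.$$

Taking $\log R\asymp p/n$ shows that the minimax Frobenius risk over $\mathcal S(q,r)$ is at least $c\sigma^2e^{cp/n}$ when $n\le cp$. A useful guarantee for the whole class must therefore set some directions aside. Taking $R$ to be a large constant shows how many: when $p\log q/n\le r$, the rate $\sigma^2p\log q/n$ cannot hold outside $o(p\log q/n)$ directions.

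### 3.2. Upper error bounds in polynomial time

Our estimator has an integer parameter $s$. We require
$$1\le s\le1+\log p,\qquad m\le s\,p^{1/(s+1)},\tag{4}$$
and we put
$$\ell=s\,q^{3/s}.$$
Section 4.3 shows how to replace $m$ by $r$ in (4). With $\mathrm{snr}=\|B^*\Sigma^{-1/2}\|_2^2$, we also assume
$$n\ge C\{m+\log(np)\}\{r\log(2+\mathrm{snr})+\log n\}.\tag{5}$$
This condition is only logarithmic in $p$ and in the signal-to-noise ratio.

**Theorem 2.** *Let $B^*\in\mathcal S(q,r)$ and assume (4) and (5). Algorithm 1 in Section 4 runs in time polynomial in $(n,p,m)$, with an exponent that does not depend on $q$, $r$ or $s$. Its output $\hat B$ has at most $q$ distinct rows. With probability at least $1-C/p$,*
$$\mathcal L(\hat B)\lesssim\frac{p\,\ell}{n}.$$

The algorithm also returns an estimate $\hat S$ of the residual covariance, which locates the exceptional directions.

**Corollary 1.** *In Theorem 2, suppose that $\Sigma\preceq\sigma^2I$. Let $\hat V$ be spanned by the eigenvectors of $\hat S$ with eigenvalues above $6\sigma^2$. On the same event,*
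$$\dim\hat V\le2\mathcal L(\hat B)\lesssim\frac{p\ell}n,\qquad\|(\hat B-B^*)\mathcal P_{\hat V}^\perp\|_F^2\lesssim\frac{\sigma^2p\ell}n.$$
*Consequently $\tilde B=\hat B\mathcal P_{\hat V}^\perp$ has at most $q$ distinct rows and satisfies*
$$\|\tilde B-B^*\|_F^2\le\frac{C\sigma^2p\ell}{n}+\sum_{1\le i\le Cp\ell/n}d_i^2(B^*).\tag{6}$$

**Remark 2.** *Minimax optimality.* Suppose that $2\le m\le\sqrt p$ and $(\log q)(\log m)\le\log p$. Then
$$s=\min\{\lceil\log q\rceil,\ \lfloor\log p/\log m\rfloor-1\}$$
satisfies (4) and gives $\ell\asymp\log q$. For $r\ge\log q$, Theorem 2 then matches Theorem 1 whenever the trivial bound $\mathcal L(0)\le r$ can be improved in order. The restriction $r\ge\log q$ is natural, since Theorem 1(i) shows that grouping cannot otherwise beat the parameter count $pr$. For larger problems, any fixed $s$ allows $m\le p^{1/(s+1)}$ and gives $\ell=O(q^{3/s})$.

### 3.3. Recovery of the whole coefficient matrix

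Exceptional directions persist only if they hide many groups. The following definition measures this.

Let $\mu_1,\dots,\mu_q$ be the centroids of $B^*$, and let $V\subset\mathbb R^m$ be a subspace. Call $\mu_a$ *$\tau$-confused modulo $V$* if
$$\|\mathcal P_V^\perp\Sigma^{-1/2}(\mu_a-\mu_b)\|_2\le\tau\quad\text{for some }b\ne a.$$
The centroids are *$(\nu,\tau)$-spread* if, for every $V$, at most $\nu\dim V$ of them are $\tau$-confused modulo $V$. For $V=\{0\}$ this is ordinary separation. One always has $\nu\ge2\vee(q/r)$. We call $B^*$ *balanced* if it has exactly $q$ groups, with sizes in $[p/(Kq),Kp/q]$.

**Theorem 3.** *In the setting of Theorem 2, let $B^*$ be balanced with $(\nu,\tau)$-spread centroids, and suppose that*
$$n\ge C\Big(\frac{\nu p\ell}{q}+qm+\frac{\ell}{\tau^2}\Big).\tag{7}$$
*Then with probability at least $1-C/p$, the same estimator satisfies $\mathcal L(\hat B)<1/2$ and*
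$$\|(\hat B-B^*)\Sigma^{-1/2}\|_F^2\le C\,\frac{qm+p\ell/q}{n}.$$
*If the right side is less than $\tau^2/4$, then $\hat B$ and $B^*$ have the same groups.*

Typical centroids attain the smallest possible order $\nu\asymp q/r$.

**Corollary 2.** *Let $\Sigma=\sigma^2I$, and let $B^*$ be balanced with centroids in an $r$-dimensional subspace $W$. Assume (4), (5) and*
$$n\ge C\,(p\ell/r+qm).$$

*(i) For Lebesgue-almost every choice of centroids in $W$ there is a $\tau_0>0$, depending only on the centroids, with the following property. If $\sigma\le\tau_0$, then $\hat B$ recovers the groups exactly with probability at least $1-C/p$.*

*(ii) Let $r\ge C\log q$ and $\mu_a=\alpha\xi_a$, where $\alpha>0$ and the $\xi_a$ are independent standard Gaussian vectors in $W$. Take $\mathrm{snr}=p\alpha^2/\sigma^2$ in (5). Then with probability at least $1-C/p-Ce^{-cr}$,*
$$\|\tilde B-B^*\|_F^2\lesssim\sigma^2(qm+p\ell)/n.$$

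Part (i) also covers noiseless data. One adds Gaussian noise of level $\sigma\le\tau_0$, finds the groups, and solves the original equations on the $q$ grouped features. The conditioning of the centroids enters only through the logarithm of $\|B^*\|_2/\sigma$ in (5).

Part (ii) holds whether or not the signal is strong enough for the groups to be identified. Its sample size is optimal when $\ell\asymp\log q$ and $qm\lesssim p\ell/r$. Indeed, the proof of Theorem 1 applies with high probability to Gaussian centroids, even known ones. It gives squared error at least $crR^2\sigma^2$, for a suitable $\alpha$, whenever $n\le cp\log q/(r\log R)$.

**Remark 3.** *Comparison with earlier work.* Extra responses are known to reduce the sample size for row-sparse matrices (Obozinski et al., 2011; Jin and Rao, 2013). The dense problem has mainly been studied with known coefficient values. El Alaoui et al. (2019) analyze message passing asymptotically for a known simplex of values. Gamarnik et al. (2021) use lattice reduction, which needs known arithmetic structure and very small noise.

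When $\Sigma_x=I$, the rows of $X^TY/n$ resemble a Gaussian mixture. Well-separated spherical mixtures can be clustered efficiently at nearly optimal separation (Liu and Li, 2022; Diakonikolas and Kane, 2024). This route does not give our results, for two reasons. For an unknown covariance, the mean $\Sigma_xB^*$ of $X^TY/n$ need not be clustered. Also, the fluctuations of $X^TY/n$ grow with $B^*$ and do not vanish with $\sigma$.

### 3.4. A restricted eigenvalue inequality for many responses

The upper bounds rest on the following result.

**Theorem 4.** *Let $m\le n$. Let $N$ be a norm on $\mathbb R^{p\times m}$ with $N(HQ)=N(H)$ for all orthogonal $Q$. Suppose that $\mathbb EN^*(Z)\le1$ for a standard Gaussian $p\times m$ matrix $Z$. Then with probability at least $1-Cme^{-cn}$,*
$$\|H\|_F^2\le C\Big\{\frac{\|XH\|_F^2}{n}+\frac{\|H\|_2\,N(H)}{\sqrt n}\Big\}\quad\text{for all }H\in\mathbb R^{p\times m}.\tag{8}$$

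For $m=1$ this is the classical bound in the line of Gordon (1988) and Raskutti et al. (2010). The new feature is that the last term contains $\|H\|_2$ rather than $\|H\|_F$. If $N(H)^2\le\kappa\|H\|_F^2$, then (8) gives $\|XH\|_F^2\ge cn\|H\|_F^2$ as soon as
$$n\cdot\frac{\|H\|_F^2}{\|H\|_2^2}\ge C\kappa.$$
Each sample thus counts as many times as the stable rank of $H$, although all columns of $H$ are measured by the same design.

## 4. Computation

### 4.1. A tractable regularizer

A group of equal rows is a rank-one matrix supported on a fraction of the features. Its correlation with a matrix $Z=[z_1,\dots,z_p]^T$ is controlled by $\max_{\|v\|_2=1}\sum_j\langle z_j,v\rangle^{2s}$. We use the sum-of-squares relaxation of this maximum. The relaxation was studied by Barak et al. (2012), and was used for mixture models by Hopkins and Li (2018) and Kothari et al. (2018). Using such relaxations to define penalties follows Chandrasekaran et al. (2012) and Barak and Moitra (2016).

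Let $\mathcal M_s$ be the set of linear functionals $\tilde{\mathbb E}$ on forms of degree $2s$ in $v\in\mathbb R^m$ such that $\tilde{\mathbb E}\|v\|_2^{2s}=1$ and $\tilde{\mathbb E}f^2\ge0$ for every form $f$ of degree $s$. Define
$$\Omega^*(Z)=\frac1{\sqrt s}\max_{\tilde{\mathbb E}\in\mathcal M_s}\Big\{\frac1p\sum_{j=1}^p\tilde{\mathbb E}\langle z_j,v\rangle^{2s}\Big\}^{1/(2s)},\qquad\Omega(D)=\max_{\Omega^*(Z)\le1}\langle Z,D\rangle.$$

**Lemma 1.** *Under (4), $\Omega$ is a norm. It is invariant under row permutations and under right multiplication by orthogonal matrices. Moreover:*

*(a) $\Omega(D)^2\ge(\log p)\|D\|_F^2$ for all $D$.*

*(b) If $D$ has at most $u$ nonzero rows and at most $q^2$ distinct rows, then $\Omega(D)^2\le\ell\,\max(u,p/q)\,\|D\|_F^2$.*

*(c) $\mathbb E\,\Omega^*(Z)\le C$ for a standard Gaussian matrix $Z$.*

### 4.2. Algorithm design

A single fit with the penalty $\Omega$ has an error bound that grows with the signal. We therefore fit the *error* of the current estimate, which has at most $q^2$ distinct rows, and repeat. Before each fit we whiten the residuals. This brings all poorly estimated directions to the same size, so the error has large stable rank and Theorem 4 applies.

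Let $C_0$ be a sufficiently large constant depending on $K$. Let $\mathcal P_t$ replace each row of a matrix by the average over the corresponding group of $B_t$.

**Algorithm 1** (whiten, fit and group).

1. Put $n_1=\lceil C_0\{m+\log(np)\}\rceil$, $T=\lfloor n/(2n_1)\rfloor$ and $\lambda=C_0/\sqrt n$. Set aside disjoint batches $I_0,\dots,I_{T-1}$ of $n_1$ samples each. Let $(X_0,Y_0)$ be the remaining data, and let $B_0=0$.
2. For $t=0,\dots,T-1$:
   - *Whiten.* Put $\hat S_t=\frac2{n_1}\sum_{i\in I_t}(y_i-B_t^Tx_i)(y_i-B_t^Tx_i)^T$ and $A_t=\hat S_t^{-1/2}$.
   - *Fit.* Find $D_t$ that solves, to within $1/n$ in objective value,
$$\min_{\|D\|_2\le1}\ \frac1{2n}\|(Y_0-X_0B_t)A_t-X_0D\|_F^2+\lambda\,\Omega(D-\mathcal P_tD).\tag{9}$$
   - *Group.* Apply a 9-approximate K-means algorithm with $q$ centers to the rows of $B_tA_t+D_t$. Let $\bar B_t$ be the matrix of assigned centers, and put $B_{t+1}=\bar B_tA_t^{-1}$.
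3. Let $\hat t$ minimize $\|D_t\|_F$. Return $\hat B=B_{\hat t}$ and $\hat S=\hat S_{\hat t}$.

If some $\hat S_t$ is singular, the algorithm stops and returns $0$. This event is included in the failure probability.

Evaluating $\Omega^*$ is a bounded, strictly feasible semidefinite program. By (4), its order is $\binom{m+s-1}s\le(2e)^sp\le2ep^3$. The norm $\Omega^*$ is within polynomial factors of the Frobenius norm. Hence the ellipsoid method evaluates $\Omega$ and solves (9) in polynomial time (Grötschel et al., 1988). Euclidean K-means has a polynomial-time approximation with ratio below 9 (Ahmadian et al., 2020). There are at most $n$ rounds. This proves the running time in Theorem 2, with eigendecompositions counted as polynomial-time operations as usual.

**Remark 4.** *Why the iteration converges.* As long as $\mathcal L(B_t)$ is above the target, one round lowers $\log\det\{\Gamma(B_t)+\Sigma\}$ by at least $\mathcal L(B_t)/2$. This holds wherever the current iterate is. Alternating between coefficients and residual covariance is a classical device; see Jain and Tewari (2015), and Fazel et al. (2003) for log-determinant reweighting. Here it serves to keep the stable rank of the error large.

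### 4.3. Dimension reduction

For large $m$, first apply reduced rank regression to half of the sample. That is, let $\hat W\in\mathbb R^{m\times r}$ hold the $r$ leading right singular vectors of the projection of $Y$ onto the column space of $X$. Run Algorithm 1 on the other half with responses $Y\hat W$, and multiply its output by $\hat W^T$. The result lies in $\mathcal S(q,r)$.

**Corollary 3.** *Let $e\sim N(0,\sigma^2I)$, with $m$ arbitrary, and put $\bar m=m+\log p$. Assume (4) and (5) with $r$ in place of $m$. With probability at least $1-C/p$, the resulting estimator satisfies*
$$\mathcal L(\hat B)\lesssim\frac{p\ell+r\bar m+r\sqrt{\bar m\,(n\wedge p)}}{n}.$$

The last term is dominated by the others when $\bar m\le p/r^2$ or $\bar m\ge n\wedge p$. It is the usual cost of a spectral step. Even et al. (2024) give evidence that a cost of this type is unavoidable for efficient clustering.

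## 5. Conclusions

A dense coefficient matrix with few distinct rows can be learned stably and in polynomial time from far fewer samples than features. Not knowing the groups costs about $p\log q/n$ response directions in the worst case. For typical centroids it costs about $p\log q/r$ samples.

Several limitations remain. We treat the linear model with a well-conditioned design. The algorithm establishes tractability, but we have not implemented it and make no claim about practical speed. When $(\log q)(\log m)\gg\log p$, the factor $\ell$ can exceed $\log q$ in order. The low-degree lower bounds for clustering of Carpentier and Verzelen (2026) suggest that some loss is necessary when $q$ is a large power of $p$. We have not determined the optimal trade-off there.

## Appendix A. Technical Details

We use the following known facts. The first five are in Vershynin (2018), and the last is Theorem 5.1 of Tropp (2016). Write $w(\mathcal T)=\mathbb E\sup_{a\in\mathcal T}\langle g,a\rangle$ for the Gaussian width.

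- **(F1) Talagrand's comparison.** Let $0\in\mathcal T$ and $\xi_0=0$, and suppose $\|\xi_a-\xi_b\|_{\psi_2}\le L\|a-b\|_2$ on $\mathcal T$. With probability at least $1-2e^{-u^2}$, we have $\sup_a|\xi_a|\le CL\{w(\mathcal T)+u\sup_a\|a\|_2\}$.
- **(F2) Sudakov.** An $\varepsilon$-separated subset of $\mathcal T$ has log-cardinality at most $Cw(\mathcal T)^2/\varepsilon^2$.
- **(F3) Hanson–Wright.** Let $\zeta$ have independent centered entries with $\psi_2$-norm at most $K$. Then $\zeta^TM\zeta$ deviates from its mean by more than $u$ with probability at most $2\exp\{-c\min(u^2/\|M\|_F^2,u/\|M\|_2)\}$.
- **(F4) Sample covariance.** Consider $n'\ge Cd$ independent copies of a centered vector in $\mathbb R^d$ with covariance $S$, whose marginals have $\psi_2$-norm at most $C$ times their standard deviation. With probability at least $1-2e^{-cn'}$, the sample second moment lies between $S/2$ and $3S/2$.
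- **(F5) Gaussian matrices.** For a standard Gaussian $a\times b$ matrix $Z$, we have $\mathbb E\|Z\|_2\le\sqrt a+\sqrt b$ and $\mathbb E\min_{\|v\|_2=1}\|Zv\|_2\ge\sqrt a-\sqrt b$. For a 1-Lipschitz function of $Z$, each one-sided deviation of size $u$ from the mean has probability at most $e^{-u^2/2}$.
- **(F6) Matrix sums.** Independent positive semidefinite $d\times d$ matrices $M_j$ satisfy $\mathbb E\|\sum_jM_j\|_2\le2\|\sum_j\mathbb EM_j\|_2+C(1+\log d)\,\mathbb E\max_j\|M_j\|_2$.

Every square contraction is a convex combination of orthogonal matrices. So any norm invariant under right multiplication by orthogonal matrices satisfies
$$N(HM)\le N(H)\|M\|_2.\tag{A.1}$$
Matrices with fewer than $m$ columns are padded with zeros when $N$ is applied.

### A.1. Minimax lower bounds

We prove Theorem 1. Fix $1\le k\le r$ and $a>0$. Let $q'=q\wedge2^k$, so that $q'\ge k\vee2$.

*Centroids.* There exist $\xi_1,\dots,\xi_{q'}\in\mathbb R^k$ with
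$$\sum_b\xi_b\xi_b^T\preceq q'I,\qquad\|\xi_b-\xi_{b'}\|_2^2\ge c_1k\quad(b\ne b').$$
To see this, draw $2q'$ standard Gaussian points. A given pair is at squared distance at most $ck$ with probability at most $(ec/2)^{k/2}\le2^{-k}/8$, for small $c$. By Markov's inequality and (F5), with positive probability there are at most $q'$ such pairs and the matrix of points has norm at most $12\sqrt{q'}$. Delete one point from each such pair, keep $q'$ of the remaining points, and divide by 12.

*Labels.* Let $p_0=q'\lfloor p/q'\rfloor\ge p/2$. Consider labelings $f$ whose first $p_0$ labels form a concatenation of permutations of $\{1,\dots,q'\}$, and whose remaining labels are fixed and distinct. There are $(q'!)^{p_0/q'}\ge q'^{\,p_0/2}$ of them. For a small constant $\beta$, a Hamming ball of radius $\beta p_0$ contains at most $(eq'/\beta)^{\beta p_0}\le q'^{\,p_0/4}$ of them. So there is a $\beta p_0$-separated family $\mathcal F$ with $\log|\mathcal F|\ge(p\log q')/8$.

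Let $B_f$ have rows $a\sigma\xi_{f(j)}/\sqrt{2p}$, padded with zeros. Each label is used at most $2p/q'$ times. Hence $B_f\in\mathcal S(q,r)$ and
$$\|B_f\|_2\le a\sigma,\qquad\|B_f-B_g\|_F^2\ge c_2ka^2\sigma^2\quad(f\ne g).$$

*Reduction to testing.* Say that $\hat B$ is close to $B_f$ if fewer than $c_2k/16$ singular values of $\hat B-B_f$ exceed $\sqrt{c_2}\,a\sigma/4$. Suppose that $\hat B$ were close to both $B_f$ and $B_g$. By Weyl's inequality, fewer than $c_2k/8$ singular values of $B_f-B_g$ would exceed $\sqrt{c_2}\,a\sigma/2$. This matrix has rank at most $k$ and norm at most $2a\sigma$. Its squared Frobenius norm would then be at most $\frac34c_2ka^2\sigma^2$, a contradiction.

Let $f$ be uniform on $\mathcal F$. Only $nk$ entries of $Y$ depend on $f$, and each has second moment at most $\sigma^2(1+Ka^2)$. The mutual information between $f$ and the data is therefore at most $(nk/2)\log(1+Ka^2)$. Suppose that
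$$nk\log(1+Ka^2)\le(p\log q')/16.\tag{A.2}$$
Since $p\ge32$, Fano's inequality gives an $f$ such that, under $B^*=B_f$, the estimator is not close to $B_f$ with probability at least $1/2$.

For (i), take $k=r$ and $a^2=c\min\{1,p(r\wedge\log q)/(nr)\}$, and use (2). For (ii), take $a=4R/\sqrt{c_2}$ and $k=\lfloor\min\{r,c_3p\log q/(n\log R)\}\rfloor$ with $c_3$ small. The assumption $n\le cp/\log R$ gives $k\ge1$, and it gives (A.2) when $q'=2^k$. The choice of $c_3$ gives (A.2) when $q'=q$. ∎

### A.2. Upper error bounds

We prove Theorem 2 and Corollary 1. Theorem 4 and Lemma 1 are proved in Sections A.4 and A.5.

Let $\mathcal U$ be the space of matrices that are constant on the groups of $B^*$, so that $\dim\mathcal U\le qm$. Put $\omega^2=qm+p/q\ge\log p$. For the analysis only, define the nonrandom norm
$$N(H)=\min_{G\in\mathcal U}\{\Omega(H-G)+\omega\|G\|_F\}\le\Omega(H).$$
It is invariant under right multiplication by orthogonal matrices. Its dual satisfies $N^*(Z)\le\max\{\Omega^*(Z),\|\mathcal P_{\mathcal U}Z\|_F/\omega\}$, where $\mathcal P_{\mathcal U}$ projects onto $\mathcal U$. By Lemma 1,
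$$\mathbb EN^*(Z)\le C,\qquad N(H)\ge\sqrt{\log p}\,\|H\|_F.\tag{A.3}$$

*The good event.* Put $S_t=\Gamma(B_t)+\Sigma$ and $E_0=Y_0-X_0B^*$. With probability at least $1-C/p$, the following three statements hold.

- (E1) $S_t\preceq\hat S_t\preceq3S_t$ for all $t<T$.
- (E2) Inequality (8) holds for $X_0$ and $N$.
- (E3) $N^*(X_0^TE_0\Sigma^{-1/2})\le n\lambda/2$.

For (E1), the batch $I_t$ is independent of $B_t$, and its residuals have conditional covariance $S_t$. Apply (F4) and a union bound over $t$. Statement (E2) is Theorem 4 for a constant multiple of $N$, since $X_0$ has at least $n/2$ rows.

For (E3), fact (F4) gives $\|E_0\Sigma^{-1/2}\|_2\le C\sqrt n$. Condition on $E_0$. Apply (F1) to $H\mapsto\langle X_0H,E_0\Sigma^{-1/2}\rangle$ on $\{N(H)\le1\}$, with $L=C\sqrt n$ and $u=\sqrt{\log p}$. By (A.3) the supremum is at most $C\sqrt n$, which is at most $n\lambda/2$ for large $C_0$.

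The rest of the argument is deterministic on this event.

*One round.* Write
$$L_t=\mathcal L(B_t),\qquad D_t^*=(B^*-B_t)A_t,\qquad H_t=D_t-D_t^*.$$
From (E1) and $I\preceq\Sigma_x\preceq KI$,
$$\|D_t^*\|_2\le1,\qquad\|\Sigma^{1/2}A_t\|_2\le1,\qquad\|D_t^*\|_F^2\le L_t\le3K\|D_t^*\|_F^2.\tag{A.4}$$
Put $\mathcal P_t^\perp=I-\mathcal P_t$. Let $\kappa_t$ be the least number $\ge1$ such that
$$\Omega(\mathcal P_t^\perp D_t^*)\le\sqrt{\kappa_t}\,\|D_t^*\|_F,\qquad N(\mathcal P_tH)\le\sqrt{\kappa_t}\,\|H\|_F\ \text{ for all }H.\tag{A.5}$$

The response in (9) equals $X_0D_t^*+E_0A_t$, and $D_t^*$ is feasible. By (E3), (A.4) and (A.1) applied to $N^*$, we have $N^*(X_0^TE_0A_t)\le n\lambda/2$. Comparing the objective values at $D_t$ and $D_t^*$ gives
$$\frac{\|X_0H_t\|_F^2}{2n}+\lambda\Omega(\mathcal P_t^\perp D_t)\le\frac\lambda2N(H_t)+\lambda\Omega(\mathcal P_t^\perp D_t^*)+\frac1n.$$
Also $N(H_t)\le\Omega(\mathcal P_t^\perp D_t)+\Omega(\mathcal P_t^\perp D_t^*)+N(\mathcal P_tH_t)$. Therefore
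$$\frac{\|X_0H_t\|_F^2}{2n}+\frac\lambda2N(H_t)\le\lambda\sqrt{\kappa_t}\,\big(2\sqrt{L_t}+\|H_t\|_F\big)+\frac1n.$$
Since $\|H_t\|_2\le2$, (E2) shows that the left side is at least $c\|H_t\|_F^2$. Young's inequality now gives, for a constant $C_1$,
$$\|H_t\|_F^2\le\frac{L_t}{384K}+\frac{C_1\kappa_t}n.\tag{A.6}$$

Next consider the grouping step. The matrix $B^*A_t$ has at most $q$ distinct rows and lies at distance $\|H_t\|_F$ from $B_tA_t+D_t$. So $\bar B_t$ lies within $3\|H_t\|_F$ of $B_tA_t+D_t$, and
$$\|(B_{t+1}-B^*)A_t\|_F\le4\|H_t\|_F.$$
Put $\Phi_t=\log\det(\Sigma^{-1}S_t)\ge0$. Concavity of $\log\det$ and $S_t^{-1}\preceq3A_t^2$ give
$$\Phi_{t+1}-\Phi_t\le\operatorname{tr}\{S_t^{-1}\Gamma(B_{t+1})\}-L_t\le48K\|H_t\|_F^2-L_t.\tag{A.7}$$

**Lemma A.1.** *Let $\epsilon=1/(384KC_1)$ and $\kappa\ge1$. If $\kappa_t\le\epsilon nL_t+\kappa$ for all $t<T$, then $\mathcal L(\hat B)\lesssim\kappa/n$.*

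*Proof.* By (A.6),
$$\|H_t\|_F^2\le\frac{L_t}{192K}+\frac{C_1\kappa}n.\tag{A.8}$$
By (A.7), there is a constant $C_2\ge1$ such that $L_t\ge C_2\kappa/n$ implies $\Phi_{t+1}\le\Phi_t-L_t/2$. Writing both quantities through the eigenvalues in (1) shows that
$$\Phi_t\ge L_t\ge1-e^{-\Phi_t}\ge(\Phi_t\wedge1)/2.$$

Suppose that $L_t\ge C_2\kappa/n$ in every round. Then $\Phi_t$ falls by at least $1/4$ per round while it exceeds 1, and is multiplied by at most $3/4$ per round afterwards. It drops below $1/n$ within $4\Phi_0+4\log n+2$ rounds. This number is less than $T$ by (5), because $\Phi_0\le r\log(1+K\,\mathrm{snr})$. That contradicts $\Phi_t\ge L_t\ge1/n$. Hence $L_{t_0}\le C_2\kappa/n$ for some $t_0<T$.

By (A.4), (A.8) and the triangle inequality, every round satisfies
$$\|D_t\|_F^2\lesssim L_t+\kappa/n,\qquad L_t\lesssim\|D_t\|_F^2+\kappa/n.$$
Since $\|D_{\hat t}\|_F\le\|D_{t_0}\|_F$, the lemma follows. ∎

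*Proof of Theorem 2.* The matrices $\mathcal P_t^\perp D_t^*$ and $\mathcal P_tH$ are constant on the intersections of the groups of $B_t$ with those of $B^*$. They therefore have at most $q^2$ distinct rows. Lemma 1(b) gives $\kappa_t\le p\ell$, and Lemma A.1 applies with $\kappa=p\ell$. ∎

*Proof of Corollary 1.* Let $t=\hat t$. By (E1), every nonzero $v\in\hat V$ has $v^TS_tv>2\sigma^2\|v\|_2^2\ge2v^T\Sigma v$. So at least $\dim\hat V$ of the $\gamma_i$ exceed 1, which gives $\dim\hat V\le2L_t$. Next, $\mathcal P_{\hat V}^\perp\preceq6\sigma^2A_t^2$, so (A.4) gives $\|(\hat B-B^*)\mathcal P_{\hat V}^\perp\|_F^2\le6\sigma^2L_t$. Finally, the part of $B^*$ in $\hat V$ has squared norm at most $\sum_{i\le\dim\hat V}d_i^2(B^*)$, which proves (6). ∎

### A.3. Recovery of the whole matrix

*Proof of Theorem 3.* We work on the good event and improve the bound on $\kappa_t$. Fix a round $t$.

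*Step 1: the current groups are mostly correct.* Let $V$ be spanned by the eigenvectors of $\Sigma^{-1/2}\Gamma(B_t)\Sigma^{-1/2}$ with eigenvalues above 1. Then $\dim V\le2L_t$, and
$$A_t^2\succeq\tfrac13S_t^{-1}\succeq\tfrac16\Sigma^{-1/2}\mathcal P_V^\perp\Sigma^{-1/2}.$$
At most $2\nu L_t$ centroids are $\tau$-confused modulo $V$. Every other centroid $\mu_a$ satisfies $\|A_t(\mu_a-\mu_b)\|_2>2\tau/5$ for all $b\ne a$.

Call a feature *stray* if its row of $D_t^*$ has length above $\tau/5$. By (A.4), there are $h\le25L_t/\tau^2$ stray features. Call a true group *bad* if its centroid is confused or all its features are stray, and *good* otherwise. The number of bad groups is
$$q_0\le2\nu L_t+Kqh/p.$$

Non-stray features from different good groups have different rows in $B_t$. There are $q-q_0$ good groups, and $B_t$ has at most $q$ distinct rows. Hence at most $q_0$ good groups have non-stray features with two or more different rows in $B_t$.

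Let $J$ be the union of these groups, the bad groups and the stray features. Outside $J$, the partitions defined by $B_t$ and $B^*$ coincide. Moreover,
$$|J|\le h+2q_0Kp/q\lesssim(\tau^{-2}+\nu p/q)L_t.\tag{A.9}$$

*Step 2: a decomposition.* Let $M$ be constant on the common refinement of the two partitions, and choose either partition. For each of its blocks $\mathcal G$, the matrix $M$ is constant on $\mathcal G\setminus J$. Let $G$ equal that constant row on all of $\mathcal G$ if $|\mathcal G\setminus J|\ge|\mathcal G|/2$, and zero on $\mathcal G$ otherwise.

Then $\|G\|_F\le\sqrt2\|M\|_F$. The difference $M-G$ has at most $2|J|$ nonzero rows and at most $q^2$ distinct rows. By Lemma 1(b),
$$\Omega(M-G)^2\lesssim\ell(|J|+p/q)\|M\|_F^2.$$

Use this twice. For $M=\mathcal P_tH$ and the true partition, $G\in\mathcal U$, so $N(M)\le\Omega(M-G)+\omega\|G\|_F$. For $M=D_t^*$ and the current partition, $\mathcal P_t^\perp G=0$. The operator $\mathcal P_t$ is an average of row permutations, so it does not increase $\Omega$. Hence $\Omega(\mathcal P_t^\perp D_t^*)\le2\Omega(M-G)$.

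*Step 3: conclusion.* Together with (A.5) and (A.9), these two bounds give
$$\kappa_t\le C\ell(\tau^{-2}+\nu p/q)L_t+C(qm+p\ell/q).$$
By (7) the first term is at most $\epsilon nL_t$. Lemma A.1 gives $\mathcal L(\hat B)\le C(qm+p\ell/q)/n$. This is below $1/2$ by (7) and $\nu\ge2$, so (3) gives the error bound.

If that bound is below $\tau^2/4$, every row of $\hat B\Sigma^{-1/2}$ is within $\tau/2$ of its true whitened centroid. These $q$ balls are disjoint, and $\hat B$ has at most $q$ distinct rows. So the groups coincide. ∎

*Proof of Corollary 2.* Given $V$, join two centroids by an edge when they confuse each other modulo $V$. A graph with $v$ non-isolated vertices contains a forest of vertex-disjoint stars with at least $v/2$ edges: take a minimal edge cover of those vertices.

(i) For almost every configuration, the edge vectors $\mu_a-\mu_b$ of each forest with at most $r$ edges are linearly independent. Let $k=\dim V<r$. If more than $2k$ centroids were $0$-confused, then $V$ would contain $k+1$ independent vectors, which is impossible. For $k\ge r$, at most $q\le qk/r$ centroids are confused. So the centroids are $(2q/r,0)$-spread.

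The Grassmannians are compact, and there are finitely many graphs. Hence there is a $\tau_0>0$ such that the centroids are $(2q/r,\tau_0/\sigma)$-spread for every $\sigma$. If $\sigma\le\tau_0$, we may take $\tau=1$. Then (7) holds, and the error bound of Theorem 3 is below $1/4$.

(ii) We claim that the centroids are $(12q/r,\tau)$-spread with $\tau=\alpha\sqrt r/(6\sigma)$, with probability at least $1-Ce^{-cr}$. Let $k=\dim V$ and $h=2k+1$. If $h>r/4$, then $k\ge r/12$ and there is nothing to prove.

Let $h\le r/4$, and suppose that more than $4k$ centroids are confused. Then some star forest has $h$ edges, each with $\xi_a-\xi_b$ within $\sqrt r/6$ of $V$. The matrix of these edge vectors is within Frobenius distance $\sqrt{hr}/6$ of a matrix of rank at most $k$.

For a fixed star forest with signed incidence matrix $F$, each edge has a leaf of its own, so $FF^T\succeq I$. The matrix of edge vectors is distributed as $(FF^T)^{1/2}Z$, with $Z$ a standard Gaussian $h\times r$ matrix. Its distance to the matrices of rank at most $k$ is at least that of $Z$. The latter distance is 1-Lipschitz, with mean at least
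$$\sqrt{h-k}\,(\sqrt r-\sqrt h)\ge\sqrt{hr}/3.$$
By (F5) it is at most $\sqrt{hr}/6$ with probability at most $e^{-hr/72}$. A union bound over at most $q^{2h}$ forests, and over $h$, proves the claim because $r\ge C\log q$.

If $n\ge C\ell/\tau^2$, then Theorem 3 applies. In that case $\hat V=\{0\}$ by Corollary 1, so $\tilde B=\hat B$ and we are done. Otherwise $\alpha^2\lesssim\sigma^2\ell/(nr)$. By (F5) and balance, with probability at least $1-e^{-q/2}$,
$$\|B^*\|_2^2\lesssim p\alpha^2\lesssim\sigma^2p\ell/(nr)\lesssim\sigma^2.$$
Now (6) gives the result. ∎

### A.4. The restricted eigenvalue inequality

We prove Theorem 4. The idea is to bound the *nuclear* norm of $XU$ from below for matrices $U$ with orthonormal columns. Throughout we use $\|\langle X,M\rangle\|_{\psi_2}\le C\|M\|_F$.

*Step 1: a uniform upper bound.* Fix $1\le j\le m$ and $a,b>0$. With probability at least $1-2e^{-n}$,
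$$\sup\{\|XG\|_*:\ G\in\mathbb R^{p\times j},\ \|G\|_2\le a,\ N(G)\le b\}\le C(b+aj\sqrt n).\tag{A.10}$$
Indeed, $\|XG\|_*$ is the supremum of $\langle X,WG^T\rangle$ over $W\in\mathbb R^{n\times j}$ with $\|W\|_2\le1$. We have
$$\|WG^T-W'G'^T\|_F\le\|G-G'\|_F+\|aW-aW'\|_F.$$
The set of pairs $(G,aW)$ has Gaussian width at most $b+aj\sqrt n$ and radius at most $a\sqrt{2j}$. Apply (F1) with $u=\sqrt n$.

*Step 2: a lower bound at one point.* Fix $U\in\mathbb R^{p\times k}$ with orthonormal columns, where $k\le m$. Then $\|XU\|_F^2$ is a quadratic form in the independent entries that generate $X$. Its matrix has trace at least $nk$, spectral norm at most $K$ and squared Frobenius norm at most $K^2nk$. By (F3), $\|XU\|_F^2\ge nk/2$ with probability at least $1-2e^{-cnk}$.

Let $j=\lfloor\beta k\rfloor$ for a small constant $\beta$. The quantity $\{\sum_{i\le j}d_i^2(XU)\}^{1/2}$ is the supremum of $\langle XU,W\rangle$ over $W$ with $\|W\|_F\le1$ and rank at most $j$. This set has width at most $2\sqrt{jn}$. By (F1) with $u^2=\beta nk$, the supremum is at most $C\sqrt{\beta nk}\le\sqrt{nk}/2$. On both events,
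$$\frac{nk}4\le\sum_{i>j}d_i^2(XU)\le\frac{\|XU\|_*^2}{j+1}.$$
Since $j+1\ge\beta k$, there are constants $c_0,c_1>0$ with
$$\mathbb P\{\|XU\|_*<2c_0k\sqrt n\}\le4e^{-c_1nk}.\tag{A.11}$$

*Step 3: a uniform lower bound.* For small constants $\delta$ and $\eta$, let
$$\mathcal T_k=\{U\in\mathbb R^{p\times k}:\ U^TU=I,\ N(U)\le\delta k\sqrt n\}.$$
Its width is at most $\delta k\sqrt n$. By (F2) it contains an $\eta\sqrt k$-net in Frobenius norm with log-cardinality at most $C\delta^2nk/\eta^2$. If $\delta/\eta$ is small, (A.11) shows that all net points satisfy $\|XU_0\|_*\ge2c_0k\sqrt n$, with probability at least $1-4e^{-c_1nk/2}$.

Let $U\in\mathcal T_k$, let $U_0$ be a nearest net point, and put $G=U-U_0$. Then
$$\|G\|_2\le2,\qquad\|G\|_F^2\le\eta^2k,\qquad N(G)\le2\delta k\sqrt n.$$
Split the right singular vectors of $G$ as $[Q_1,Q_2]$, where $Q_1$ holds the leading $\lfloor\eta k\rfloor$. Then $\|GQ_2\|_2\le\sqrt\eta$, and $N(GQ_i)\le N(G)$ by (A.1). Apply (A.10) to $GQ_2$, and to $GQ_1$ if it is nonempty. This gives
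$$\|XG\|_*\le\|XGQ_1\|_*+\|XGQ_2\|_*\le C(4\delta+2\eta+\sqrt\eta)\,k\sqrt n.$$
Choose $\eta$, and then $\delta$, so that the right side is at most $c_0k\sqrt n$. Then $\|XU\|_F\ge\|XU\|_*/\sqrt k\ge c_0\sqrt{nk}$ on $\mathcal T_k$.

Take a union bound over $k\le m$. With probability at least $1-Cme^{-cn}$, every $U$ with $k\le m$ orthonormal columns, whether or not it lies in $\mathcal T_k$, satisfies
$$k\le\frac{\|XU\|_F^2}{c_0^2n}+\frac{N(U)}{\delta\sqrt n}.\tag{A.12}$$

*Step 4: general matrices.* Let $H$ have nonzero singular values $h_1\ge\dots\ge h_\rho$, and put $h_{\rho+1}=0$. Let $U_k$ hold its first $k$ left singular vectors. By (A.1), $N(U_k)\le N(H)/h_k$. With weights $\theta_k=h_k^2-h_{k+1}^2\ge0$,
$$\sum_k\theta_kk=\|H\|_F^2,\qquad\sum_k\theta_k\|XU_k\|_F^2=\|XH\|_F^2,\qquad\sum_k\frac{\theta_k}{h_k}\le2h_1.$$
Multiplying (A.12) by $\theta_k$ and summing gives (8). ∎

### A.5. Properties of the regularizer

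We prove Lemma 1. Put $\Psi(Z)=\sqrt s\,p^{1/(2s)}\,\Omega^*(Z)$.

For fixed $\tilde{\mathbb E}$, the function $Z\mapsto\sum_j\tilde{\mathbb E}\langle z_j,v\rangle^{2s}$ is nonnegative, even and homogeneous of degree $2s$. It is convex, because its second derivative in a direction $Z'$ is
$$2s(2s-1)\sum_j\tilde{\mathbb E}\big(\langle z_j,v\rangle^{s-1}\langle z_j',v\rangle\big)^2\ge0.$$
Its $2s$-th root is therefore a seminorm. Evaluation at a unit vector belongs to $\mathcal M_s$, so
$$\Psi(Z)^{2s}\ge\sum_j\langle z_j,v\rangle^{2s}\qquad\text{for }\|v\|_2=1.\tag{A.13}$$
Thus $\Psi$, $\Omega^*$ and $\Omega$ are norms. The invariances are immediate.

Below, $M=\tilde{\mathbb E}\,v^{\otimes s}(v^{\otimes s})^T$. It is positive semidefinite with trace 1.

(a) We have $\tilde{\mathbb E}\langle z,v\rangle^{2s}=(z^{\otimes s})^TMz^{\otimes s}\le\|z\|_2^{2s}$. So $\Psi(Z)\le\|Z\|_F$. By duality, $\Omega(D)^2\ge sp^{1/s}\|D\|_F^2\ge(\log p)\|D\|_F^2$.

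(b) Let $\delta_a$ be the distinct nonzero rows of $D$, with multiplicities $g_a$. By Hölder's inequality, (A.13) and the Cauchy–Schwarz inequality,
$$\langle Z,D\rangle\le\Psi(Z)\sum_ag_a^{1-1/(2s)}\|\delta_a\|_2\le\Psi(Z)\|D\|_F\Big(\sum_ag_a^{1-1/s}\Big)^{1/2}.$$
Put $u'=\max(u,p/q)$. By concavity, the last sum is at most $q^{2/s}u'^{\,1-1/s}$. Hence
$$\Omega(D)^2\le s\,(q^2p/u')^{1/s}u'\|D\|_F^2\le\ell u'\|D\|_F^2.$$

(c) Let $Z'$ be an independent copy of $Z$, and put $g_j=z_j+\mathrm iz_j'$. By the binomial theorem,
$$(\langle z_j,v\rangle^2+\langle z_j',v\rangle^2)^s-\langle z_j,v\rangle^{2s}$$
is a sum of squares. Thus $\tilde{\mathbb E}\langle z_j,v\rangle^{2s}\le(g_j^{\otimes s})^\dagger Mg_j^{\otimes s}$, where $\dagger$ is the conjugate transpose. It follows that
$$\Psi(Z)^{2s}\le\Big\|\sum_jg_j^{\otimes s}(g_j^{\otimes s})^\dagger\Big\|_2.$$

By Wick's formula, the mean of each summand is $2^ss!$ times the projection onto symmetric tensors. Gaussian concentration gives $\mathbb E\max_j\|g_j\|_2^{2s}\le\{C(m+s+\log p)\}^s$. By (F6) with $d=m^s$, and Jensen's inequality,
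$$\{\mathbb E\Psi(Z)\}^2\lesssim sp^{1/s}+(1+s\log m)^{1/s}(m+s+\log p).$$
Let $\rho=p^{1/(s+1)}$. By (4), $m+s+\log p\le4s\rho$ and $1+s\log m\le sm\le s^2\rho$. The second term is therefore at most $Cs\rho^{1+1/s}=Csp^{1/s}$. This proves (c). ∎

### A.6. Dimension reduction

We prove Corollary 3. Let $(X,Y)$ be the first half of the data, and condition on $X$. Put $d=\operatorname{rank}(X)\le n\wedge p$. In an orthonormal basis of the column space of $X$, the projected response is $Y'=M+\sigma Z$. Here $M$ represents $XB^*$, and $Z$ is a standard Gaussian $d\times m$ matrix.

Let $\mathcal P$ project onto the column space of $M$, and put $b=\sqrt m+\sqrt r+\sqrt{2\log p}$. By (F5), with probability at least $1-3/p$,
$$\|Z\|_2\le\sqrt d+b,\qquad\|\mathcal PZ\|_2\le b,\qquad\min_{\|v\|_2=1}\|(I-\mathcal P)Zv\|_2\ge(\sqrt d-b)_+.$$
For a unit vector $v$ orthogonal to the columns of $\hat W$, we have $\|Y'v\|_2\le d_{r+1}(Y')\le\sigma\|Z\|_2$. Hence
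$$\|\mathcal PY'v\|_2^2\le\sigma^2\{(\sqrt d+b)^2-(\sqrt d-b)_+^2\}\le4\sigma^2b(\sqrt d+b).$$
Since $Mv=\mathcal PY'v-\sigma\mathcal PZv$, it follows that $\|Mv\|_2^2\lesssim\sigma^2(\bar m+\sqrt{\bar md})$.

By (F4) on the column space of $B^*$, we also have $M^TM\succeq cn\,B^{*T}\Sigma_xB^*$ with probability at least $1-C/p$. Put $\Delta_2=B^*(I-\hat W\hat W^T)$, which has rank at most $r$. Then
$$\|\Sigma_x^{1/2}\Delta_2\|_F^2\lesssim\sigma^2r(\bar m+\sqrt{\bar md})/n.$$

Given $\hat W$, the second half follows our model with $r$ responses and coefficient matrix $B^*\hat W$. By Theorem 2, its error $\Delta_1$ has loss at most $Cp\ell/n$. The total error $\Delta=\Delta_1\hat W^T-\Delta_2$ satisfies $\Delta\Delta^T=\Delta_1\Delta_1^T+\Delta_2\Delta_2^T$. The function $\gamma/(1+\gamma)$ is increasing and 1-Lipschitz. So the second summand raises the loss by at most $\|\Sigma_x^{1/2}\Delta_2\|_F^2/\sigma^2$. ∎
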